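\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pn}[1]{\|#1\|_{\mathcal{A}}}
\newcommand{\Pm}{\Phi_{\rm mat}}
\newcommand{\Pc}{\Phi_{\rm col}}
\newcommand{\Pe}{\Phi_{\rm ent}}

\begin{document}
\title{Curvature obstructs row and column adaptation\\ on matrix manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Euclidean space, adaptive gradient methods have dimension-free regret when the gradients are concentrated on a few entries, rows or columns. We show that no first-order algorithm has this guarantee for geodesically convex losses on positive definite matrices, rotations or the Grassmann manifold. On an operator-norm ball of any fixed small radius, every such algorithm can be forced to incur regret $\rho^{1/2-o(1)}\sqrt T$, where $\rho$ is the rank of the manifold, by gradients that are essentially supported on one known entry. Up to the $o(1)$, this is the minimax regret for gradients with no structure at all. We also characterize the attainable regret bounds by an inequality for conditional barycenters. This shows that the Euclidean guarantee returns, up to an absolute constant, on balls of inverse polylogarithmic radius.
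\end{abstract}

\section{Introduction}

Adaptive gradient methods use different learning rates in different directions. Their basic justification is a regret bound \cite{duchi,mcmahan}: when the gradients of convex losses are concentrated on a few coordinates, the regret depends on those coordinates and not on the dimension. For matrix variables there are similar bounds in terms of rows and columns \cite{gupta,xie,an,zyz}.

Kasai, Jawanpuria and Mishra \cite{kasai} proposed to bring this benefit to matrix manifolds by adapting the row and column subspaces of the Riemannian gradient. They proved a stationarity rate of order $\log T/\sqrt T$ for their algorithm, RASA. Plain Riemannian SGD has this rate too, so it does not establish the benefit. B\'ecigneul and Ganea \cite{bg} proved AdaGrad-type regret bounds on product manifolds, with one scalar weight per factor. They argued informally that holonomy stands in the way of finer adaptation. This leaves a basic question. \emph{Can any algorithm obtain the Euclidean adaptive guarantee for the rows and columns of a single curved matrix manifold?}

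We answer it for positive definite matrices, rotations and the Grassmann manifold. Let $\rho$ be the rank of the manifold and $D$ the operator-norm radius of the feasible set. Our contributions are the following.
\begin{itemize}
\item For fixed $D$ the answer is no, and the loss is essentially the largest possible. Gradients for which the Euclidean adaptive bounds are $O(\sqrt T)$ can force regret $\rho^{1/2-o(1)}\sqrt T$ (Theorem~\ref{thm:lower}). This holds for every first-order algorithm, whatever preconditioning, momentum or transport it uses.
\item A regret bound that depends on the second moments of the gradients is attainable if and only if an inequality for conditional barycenters holds (Theorem~\ref{thm:criterion}).
\item For $D\le c\log^{-5}(nT)$, where $n$ is the matrix size, the answer is yes (Theorem~\ref{thm:upper}). So when $n$ and $T$ are polynomial in $\rho$, the transition occurs at an inverse polylogarithmic radius.
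\end{itemize}

Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:instance} constructs the hard instance. Section~\ref{sec:analysis} states the results. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss earlier work and limitations. Complete proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ and $\ip{\cdot}{\cdot}$ for the Frobenius norm and inner product, and $|a|^2=a^\top a$. All random variables take finitely many values. Given a filtration $(\F_t)$, we put $\EE_t=\EE[\,\cdot\mid\F_t]$.

\subsection*{Three matrix manifolds}

Each manifold has the form $\exp(\p)$ for a subspace $\p\subset\R^{n\times n}$.
\begin{center}
\begin{tabular}{lll}
manifold & elements of $\p$ & rank $\rho$\\ \hline
positive definite matrices $\PD(n)$ & symmetric & $n$\\
rotations $\mathrm{SO}(n)$ & skew-symmetric & $\lfloor n/2\rfloor$\\
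Grassmann manifold $\mathrm{Gr}(r,n)$ & $\left(\begin{smallmatrix}0&-B^\top\\ B&0\end{smallmatrix}\right)$, $B\in\R^{(n-r)\times r}$ & $\min(r,n-r)$
\end{tabular}
\end{center}
In the last case $e^x$ represents the subspace $e^{x/2}\R^r$. On $\p$ we have $\|\cdot\|_F\le\sqrt{2\rho}\,\|\cdot\|$.

We denote a point $e^x$ near the identity by $x$, and the tangent vector $e^{x/2}Ve^{x/2}$ by $V\in\p$. This vector has length $\|V\|_F$, and its geodesic is $s\mapsto e^{x/2}e^{sV}e^{x/2}$. Up to scale these are the usual metrics. The distance is denoted by $d$, and the Riemannian logarithm is
\begin{equation}\label{eq:log}
\ell(x,u)=\log\big(e^{-x/2}e^ue^{-x/2}\big).
\end{equation}
The feasible set is
\[
K=\{x\in\p:\|x\|\le D\},\qquad 0<D\le 1/100 .
\]
On $\PD(n)$ it consists of the matrices with spectrum in $[e^{-D},e^D]$. On $\mathrm{Gr}(r,n)$ it consists of the subspaces whose principal angles with $\R^r$ are at most $D/2$. We use two standard facts.
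\begin{itemize}
\item[(G1)] $K$ is geodesically convex. See \cite{bhatia} for $\PD(n)$ and \cite{al} for the unitary group, in which the other two manifolds are totally geodesic.
\item[(G2)] A geodesic on $[0,1]$ from $x$ to $y$ with velocity $\|V\|\le1$ is the unique shortest path. The function $\frac12d(\cdot,y)^2$ is smooth near $x$, with gradient $-V$ and Hessian eigenvalues in $[\frac12,2]$. Indeed, the Jacobi equation of a symmetric space \cite{helgason} gives the eigenvalues $\frac\alpha2\coth\frac\alpha2$, where $\alpha$ is an eigenvalue of $\mathrm{ad}_V$, real or imaginary, with $|\alpha|\le2$.
\end{itemize}

\subsection*{Online first-order algorithms}

In round $t=1,\dots,T$ an algorithm chooses $x_t\in K$. It then observes the value and the Riemannian gradient $G_t\in\p$ at $x_t$ of a geodesically convex loss $f_t$ on $K$. Gradients lie in $\G=\{G\in\p:\|G\|_F\le2\}$. An algorithm is any deterministic rule for choosing $x_t$ from the past observations. By convexity, its regret satisfies
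\begin{equation}\label{eq:lin}
R_T:=\sum_t f_t(x_t)-\min_{u\in K}\sum_tf_t(u)\ \le\ \max_{u\in K}\Big(-\sum_t\ip{G_t}{\ell(x_t,u)}\Big).
\end{equation}
We call the bracket the \emph{linearized regret} against $u$.

\subsection*{Euclidean adaptive regret bounds}

If $K$ is given the flat metric, then $\ell(x,u)$ is replaced by $u-x$. In that case regret $O(D\Phi)$ is attainable for each of
\[
\Pm=\tr\Big(\sum_t|G_t|^2\Big)^{1/2}\ \le\
\Pc=\sum_j\Big(\sum_{t,i}(G_t)_{ij}^2\Big)^{1/2}\ \le\
\Pe=\sum_{i,j}\Big(\sum_t(G_t)_{ij}^2\Big)^{1/2}.
\]
These belong to one-sided Shampoo \cite{xie,an,jiang}, column-wise AdaGrad \cite{zyz} and diagonal AdaGrad \cite{duchi}. They correspond to the full, diagonal and vectorized weights of \cite{kasai}. Since $G_t^\top=\pm G_t$, the row versions are the same quantities. On $\mathrm{Gr}(r,n)$, each of $\Pm$ and $\Pc$ is the sum of the row and column quantities of the blocks $B_t$ of $G_t$.

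\section{A hard instance for adaptive methods}\label{sec:instance}

In flat space, gradients supported on the entry $(0,0)$ only test one number, $u_{00}$, and it needs to be learned once. The logarithm (\ref{eq:log}), however, contains alternating products $uxux\cdots u$. We arrange that these products connect the entry $(0,0)$ to a leaf of a large tree, along a path selected by the algorithm's own iterate. Negligible gradients steer the iterate from leaf to leaf, and at each leaf a new sign has to be learned.

\subsection*{A random matching}

Let $p=\lceil\sqrt{\log\rho}\,\rceil$, let $k$ be the largest integer with $2^{p+2}p^k\le\rho$, and put $L=p^k$. For large $\rho$ we have $p\ge2$, $k\ge1$ and
\begin{equation}\label{eq:param}
\frac{\rho}{p\,2^{p+2}}\le L\le\frac\rho{16},\qquad k\le\frac{2\log\rho}{\log\log\rho}.
\end{equation}
Consider the tree of words over $\{1,\dots,p\}$ of length at most $k$. The $L$ words of length $k$ are its leaves, and the others are internal. We use the following coordinates:
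\begin{itemize}
\item a coordinate $0$, and one coordinate $w$ for each leaf $w$;
\item for each internal $v$ and each $j\in\{0,1\}^p$, an entrance $(v,j,0)$ and exits $(v,j,1),\dots,(v,j,p)$.
\end{itemize}
There are at most $1+L+3\cdot2^pL\le\rho$ of them. We add unused coordinates to reach $\rho$.

The hidden variables are independent and uniform. They are a string $J_v\in\{0,1\}^p$ for each internal $v$, a sign $\sigma_w$ for each leaf, and a sign $\varepsilon_e$ for each unordered pair $e$ of coordinates. Put $\mathrm{in}(v)=(v,J_v,0)$ for internal $v$ and $\mathrm{in}(w)=w$ for leaves. Define a graph with two kinds of edges.
\begin{itemize}
\item \emph{Links:} $\{0,\mathrm{in}(\emptyset)\}$, and $\{(v,J_v,i),\mathrm{in}(vi)\}$ for all internal $v$ and $1\le i\le p$.
\item \emph{Decoys:} $\{(v,j,0),(v,j,i)\}$, where $j\ne J_v$ and $i$ is the first position at which they differ.
\end{itemize}
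This graph is a matching. Let $A$ be its symmetric adjacency matrix, with entry $\varepsilon_e$ on the edge $e$. Let $Z$ be the diagonal matrix with entry $\sigma_w$ at each leaf $w$ and zeros elsewhere. Then $\|A\|=\|Z\|=1$. With $\theta=D/6$, the comparator will be one of the matrices $u(z)$ defined by
\begin{equation}\label{eq:u}
u(z)=\ell(zZ,zA),\qquad\text{that is,}\qquad e^{u(z)}=e^{-zZ/2}e^{zA}e^{-zZ/2},\qquad z\in\mathbb C,\ |z|\le2\theta .
\end{equation}
Real $z$ is used for $\PD(n)$, and imaginary $z$ for the two compact manifolds.

\subsection*{Release of information}

Let $q=\lfloor T/L\rfloor$ and $\beta=(2q)^{-1/2}$. The leaves are visited in lexicographic order for $q$ rounds each. Let $w(t)$ be the leaf of round $t\le qL$. In this round a sign $\xi_t$ with mean $\beta\sigma_{w(t)}$ is drawn. These signs are independent given the hidden variables.

In round $t$, call $(v,i)$ \emph{active} if $vi$ is a prefix of $w(t)$ or equals it. Call it \emph{finished} if all leaves at or below $vi$ precede $w(t)$. Let $\F_t$ be generated by
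\begin{itemize}
\item the signs $\xi_1,\dots,\xi_{t-1}$;
\item the $i$th bit of $J_v$, for every finished $(v,i)$;
\item the signs of the pairs $\{(v,j,0),(v,j,i)\}$, for all $j$ and every finished or active $(v,i)$.
\end{itemize}
This is a filtration, and it does not depend on $z$.

\section{Regret analysis}\label{sec:analysis}

\subsection{Definitions and basic lemmas}

Write $\ell(x,u)=u-x+\Theta(x,u)$. The remainder $\Theta$ is a power series in two noncommuting variables.

\begin{Lem}\label{lem:series}
In any Banach algebra, let $\|x\|,\|x'\|\le a$ and $\|u\|\le b$, where $a+b\le1/10$. Then
\[
\|\Theta(x,u)\|\le2(a+b)^3,\qquad \|\Theta(x,u)-\Theta(x',u)\|\le4(a+b)^2\|x-x'\| .
\]
For matrices, the second inequality also holds with both differences in the Frobenius norm.
\end{Lem}

\begin{Lem}[Barycenters]\label{lem:bary}
Let $u$ be a random complex matrix with $\|u\|\le b\le1/100$. There is a unique $m$ with $\|m\|\le1/50$ and $\EE\,\ell(m,u)=0$, called the barycenter of $u$. It satisfies $\|m\|\le2b$ and $\|m-\EE u\|\le54b^3$. For $\|x\|\le1/50$,
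\begin{equation}\label{eq:force}
\|\EE\,\ell(x,u)\|_F\ge\tfrac12\|x-m\|_F,\qquad\|\ell(x,u)-\ell(m,u)\|_F\le2\|x-m\|_F .
\end{equation}
If $u$ takes values in $K$, then $m$ lies in $K$ and is the unique minimizer of $\EE\,d(\cdot,u)^2$ on $K$.
\end{Lem}

The function $\ip G{\ell(x,\cdot)}$ is in general not geodesically convex. The next lemma shows that (\ref{eq:lin}) is nevertheless tight. For nonpositive curvature, a nonsmooth version is due to Criscitiello and Boumal \cite{cb23}.

\begin{Lem}\label{lem:interp}
For $x,u\in K$, $G\in\p$ and $\epsilon>0$, there is a smooth geodesically convex $f$ on $K$ with $f(x)=0$, gradient $G$ at $x$, and $f(u)\le\ip G{\ell(x,u)}+\epsilon$.
\end{Lem}

\subsection{The lower bound}

In the instance of Section~\ref{sec:instance}, Lemma~\ref{lem:series} gives $\|u(z)\|\le3|z|\le D$. Let $m_t(z)$ be the barycenter of $u(z)$ given $\F_t$, and put
\[
\Gamma(z)=\frac1{qL}\sum_{t\le qL}\EE\big[\sigma_{w(t)}\,\ell(m_t(z),u(z))_{00}\big],\qquad\gamma=\tfrac14\,(\theta/16)^{4k+3}.
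\]
Thus $\Gamma$ measures how strongly the entry $(0,0)$ of the logarithm depends on the current leaf.

\begin{Lem}\label{lem:gain}
We have $\Gamma(\theta)\ge\gamma$. Moreover, $|\Gamma(z)|\ge\gamma^3$ for some imaginary $z$ with $|z|\le2\theta$.
\end{Lem}

Let $E\in\p$ be the matrix of unit Frobenius norm supported on one fixed entry. This is a diagonal entry for $\PD(n)$. In the other two cases it is an off-diagonal entry together with its mirror image. The following is our main result.

\begin{Thm}\label{thm:lower}
There are absolute constants $C,\rho_0$ such that the following holds on each of the three manifolds. Let $\rho\ge\rho_0$, $0<D\le1/100$ and $T\ge n^3$. For every algorithm there are smooth geodesically convex losses such that
\begin{equation}\label{eq:sparse}
\|G_t-a_tE\|_F\le1/n\quad\text{with } a_t\in\{-1,0,1\},\qquad t=1,\dots,T,
\end{equation}
and
\[
R_T\ \ge\ \rho^{\frac12-\frac{C\log(1/D)}{\log\log\rho}}\,\sqrt T .
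\]
For these gradients, $\Pm\le\Pc\le\Pe\le3\sqrt T$.
\end{Thm}

\noindent{\bf Proof sketch:} The gradient is $\pm\xi_tE$ plus a term of norm $1/n$ that penalizes any deviation from the conditional barycenter. This penalty outweighs whatever the algorithm can gain by deviating. At the barycenter, Lemma~\ref{lem:gain} gives average expected regret at least $\beta\gamma^3$ per round, and $\beta T$ has order $\sqrt{LT}$. The tree is shallow, so $\gamma=\rho^{-o(1)}$ for fixed $D$.

\medskip
\noindent{\bf Remark 1:} The algorithm may know $E$, $T$ and the promise (\ref{eq:sparse}) in advance. So the obstruction also applies to preconditioners tuned by hand. The same proof bounds the expected regret of a randomized algorithm, when $f_t$ may depend on $x_t$.

\medskip
\noindent{\bf Remark 2:} On $\PD(n)$ the bound persists if the algorithm may play anywhere on the manifold and the losses must be globally geodesically convex and $3$-Lipschitz, with $G_t$ a subgradient. In that form it applies to balls of every larger radius. It also persists if sparsity is required of the ambient gradient $e^{x_t/2}G_te^{x_t/2}$, which is the matrix that RASA uses. Both variants are proved in Appendix~\ref{app:lower}.

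\subsection{Attainable regret bounds}

Let $\Phi(G_1,\dots,G_T)$ be a continuous function of $\sum_t\mathrm{vec}(G_t)\mathrm{vec}(G_t)^\top$, the same function for every $T$. Call $\Phi$ \emph{attainable at horizon $T$} if, for each $\epsilon>0$, some algorithm always has $R_T\le\Phi+\epsilon$.

\begin{Thm}\label{thm:criterion}
For random $(u,G_1,\dots,G_T)\in K\times\G^T$, let $m_t$ be the barycenter of $u$ given $G_1,\dots,G_{t-1}$. Consider the inequality
\begin{equation}\label{eq:crit}
-\EE\sum_{t\le T}\ip{G_t}{\ell(m_t,u)}\le\EE\,\Phi(G_1,\dots,G_T).
\end{equation}
If it holds for all such random variables, then $\Phi$ is attainable at horizon $T$. Conversely, if $\Phi$ is attainable at every horizon, then (\ref{eq:crit}) always holds.
\end{Thm}

\begin{Thm}\label{thm:upper}
Let $n,T\ge2$. The following hold on each of the three manifolds.
\begin{itemize}
\item[(a)] The bound $17D\sqrt\rho\,(\sum_t\|G_t\|_F^2)^{1/2}$ is attainable for every $D\le1/100$.
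\item[(b)] There is an absolute constant $c>0$ such that, if $D\le c\log^{-5}(nT)$, some algorithm always has
\[
R_T\le7D\,\Pm+D .
\]
On $\mathrm{Gr}(r,n)$ one can instead obtain $14D\tr(\sum_tB_t^\top B_t)^{1/2}+D$, or the same bound with $B_tB_t^\top$.
\end{itemize}
\end{Thm}

\noindent{\bf Proof sketch:} Part (a) is the usual bound for a scalar step size and is included for comparison. For (b) we define a Banach algebra norm on matrix-valued paths. Conditioning increases this norm by at most a polylogarithmic factor with high probability. Since $\Theta$ is cubic, a small radius absorbs that factor.

\begin{Cor}
Fix $D\le1/100$, let $\rho\to\infty$ and let $T\ge n^3$. The minimax regret is $\rho^{1/2-o(1)}\sqrt T$, both for gradients satisfying (\ref{eq:sparse}) and for arbitrary gradients in $\G$. For each $\Phi\in\{\Pm,\Pc,\Pe\}$, the infimum of the factors $\lambda$ for which $\lambda D\Phi$ is attainable is $\rho^{1/2-o(1)}$. In flat space it is $O(1)$.
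\end{Cor}

This follows from Theorems~\ref{thm:lower} and~\ref{thm:upper}(a), because $(\sum_t\|G_t\|_F^2)^{1/2}\le\Pm$.

\section{Related works}\label{sec:related}

The closest works are \cite{kasai} and \cite{bg}. The objection in \cite{bg} concerns one scheme, in which a transported frame rotates and the gradients cease to be sparse. In our instance the gradients stay sparse, and no scheme can exploit this. Scalar step sizes on manifolds are analyzed in \cite{zs,dodd}, and \cite{ws} surveys Riemannian online learning. The matrix regret bounds of \cite{gupta,xie,an,jiang,zyz} are Euclidean. For hidden-convex losses, Barakat et al.\ \cite{barakat} show that a non-integrable geometry can give online gradient descent linear regret, which is a statement about one algorithm.

Curvature is known to obstruct acceleration \cite{hm,cb22} and to raise the complexity of nonsmooth optimization \cite{cb23,c26}. Those results exploit the divergence of geodesics in large negatively curved regions. Our mechanism is different. It works for both signs of curvature, on sets where the Hessian of $\frac12d^2$ is arbitrarily close to the identity.

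Theorem~\ref{thm:criterion} is a Riemannian counterpart of the minimax descriptions of regret in \cite{aabr,frs}. The linearized loss is not convex in $x_t$, so we use a fixed-point theorem. Paris \cite{paris} used barycenters as predictions in metric spaces. The proof of Theorem~\ref{thm:upper}(b) relies on the noncommutative martingale inequalities of \cite{px,rand,jx}. Its path norm is a dyadic matrix version of the atomic norm $U^2$ of Koch and Tataru \cite{kt}.

\section{Discussion and conclusion}\label{sec:conclusion}

On three standard matrix manifolds, the Euclidean regret guarantee for row and column adaptation fails at every fixed radius, and it holds at inverse polylogarithmic radius. The lower bound concerns adversarial losses with first-order feedback. It does not contradict the stationarity rate or the experiments of \cite{kasai}. It makes no claim about stochastic optimization of a fixed objective, or about losses with uniformly bounded Hessians. The algorithms of Theorem~\ref{thm:upper} come from a fixed-point argument, and we do not show that they are efficient. The exact power of the logarithm at the transition remains open.

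\appendix
\section{Proofs}\label{app}

\subsection{Proofs of Lemmas \ref{lem:series}--\ref{lem:interp}}

The map $\ell$ is odd: $\ell(-x,-u)=-\ell(x,u)$. It commutes with transposition, complex conjugation and similarity. Hence it preserves each space $\p$, as well as the space of imaginary symmetric matrices.

\begin{proof}[Proof of Lemma~\ref{lem:series}]
Expand the exponentials and the logarithm in (\ref{eq:log}). Consider the words with $i$ letters $x$ and $j$ letters $u$. The absolute values of their coefficients sum to at most the coefficient of $a^ib^j$ in $g(a+b)$, where
\[
g(s)=-\log(2-e^s)=s+s^2+s^3+\cdots .
\]
Since $\ell$ is odd, it has no terms of degree two. So $\Theta$ is majorized by $g_3(s)=g(s)-s-s^2$. The ratio $g_3'(s)/s^2$ is increasing and is less than $4$ at $s=1/10$. Thus $g_3'(s)\le4s^2$ and $g_3(s)\le2s^3$ on $[0,1/10]$. This gives the first inequality. For the second, in either norm, replace the letters $x$ by $x'$ one at a time.
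\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bary}]
The equation for $m$ is $m=\EE[u+\Theta(m,u)]$. By Lemma~\ref{lem:series}, the right side is a $\frac12$-contraction of the ball of radius $1/50$. It preserves the ball of radius $2b$, on which $\|\Theta\|\le54b^3$. This gives existence, uniqueness and the first two bounds. The Frobenius form of Lemma~\ref{lem:series} gives (\ref{eq:force}).

Now let $u\in K$, and let $x$ minimize $\EE\,d(\cdot,u)^2$ on $K$. Put $V=\EE\,\ell(x,u)$. By (G1) and (G2), $\ip V{\ell(x,y)}\le0$ for every $y\in K$. Taking $y=u$ and averaging gives $\|V\|_F^2\le0$. Hence $x=m$.
\end{proof}

The barycenter is the uniform limit of the iterates of this contraction started at $0$. It therefore lies in any real subspace that contains the values of $u$ and is preserved by $\ell$. It also depends holomorphically on a parameter whenever $u$ does.

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
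Choose a geodesic $c(s)=e^{x/2}e^{sV}e^{x/2}$ with $\|V\|=1$ such that $\ell(x,u)$ is a multiple of $V$. Put $y_\pm=c(\pm1/10)$. Since $\|\ell(x,y)\|\le3D$ for $y\in K$, the points $y_\pm$ are outside $K$, and $x$ and $u$ lie between them on $c$. The majorant $g$ shows that the logarithm of $y_\pm$ at any $y\in K$ has operator norm at most $g(0.12)<1/5$. Define
\[
\psi(y)=d(y,y_-)+d(y,y_+)-d(y_-,y_+).
\]
By (G2), $\psi$ is smooth on $K$, and $\psi$ and its gradient vanish at $x$ and $u$. Each $d(\cdot,y_\pm)$ has a positive semidefinite Hessian whose kernel is the radial direction.

Suppose the Hessian of $\psi$ vanishes on a nonzero vector $W$ at $y\in K$. Then the geodesic from $y$ in direction $W$ passes through $y_-$ and $y_+$, and the arc between them has operator-norm length less than $2/5$. By uniqueness in (G2), $y=c(s)$ with $|s|\le3/10$, and $W$ is tangent to $c$. Along $c$, the function $\ip G{\ell(x,c(s))}=s\ip GV$ is linear. Hence, for every $\epsilon'>0$, the Hessian of
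\[
f_0=\ip G{\ell(x,\cdot)}+\epsilon'd(x,\cdot)^2
\]
is positive on every unit vector on which the Hessian of $\psi$ vanishes. The unit tangent bundle over $K$ is compact. So $f=f_0+N\psi$ has a positive definite Hessian on $K$ for large $N$. It remains to choose $\epsilon'$ with $\epsilon'd(x,u)^2\le\epsilon$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:gain}}

In Steps 1--4 we take $z=\theta\le1/600$, fix $t$ and condition on $\F_t$. Write $w=w(t)$, $u=u(\theta)$, $m=m_t(\theta)$ and $M=e^m$. The matrix $M$ is real and positive definite.

\medskip
\noindent\emph{Step 1: the barycenter is block diagonal.} Call the pair $\{(v,j,0),(v,j,i)\}$ \emph{exposed} if $j$ agrees with $J_v$ in the first $i-1$ bits and either
\begin{itemize}
\item $(v,i)$ is active, or
\item $(v,i)$ is finished and $j$ differs from $J_v$ in bit $i$.
\end{itemize}
The exposed pairs are determined by $\F_t$. For each $(v,j)$ at most one $i$ qualifies, so they form a matching. This matching avoids $0$ and the leaves.

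Even given all the strings $J_v$, the signs of the edges of $A$ that are not exposed are unrevealed, independent and uniform. Let $S$ be any diagonal sign matrix that is constant on each exposed pair. Then $(SAS,Z)$ has the same conditional law as $(A,Z)$, so $SuS$ has the same conditional law as $u$. By uniqueness of the barycenter, $SmS=m$. Hence $m$ and $M$ are block diagonal, and the blocks are the exposed pairs and singletons.

\medskip
\noindent\emph{Step 2: active pairs carry weight.} By Lemma~\ref{lem:series} and by Lemma~\ref{lem:bary} with $b=3\theta$,
\[
\|u-\theta(A-Z)\|\le16\theta^3,\qquad\|m-\EE_tu\|\le1458\theta^3,\qquad\|M-I-m\|\le\|m\|^2\le36\theta^2 .
\]
Therefore $\|M-I-\theta\,\EE_t(A-Z)\|\le\theta/4$. An exposed pair with $(v,i)$ active has a known sign. It is an edge of $A$ with conditional probability $1/2$, since bit $i$ of $J_v$ is unrevealed. So the entry of $M$ on every such pair has modulus at least $\theta/4$. This includes the pair with $j=J_v$, although that pair is not an edge of $A$.

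\medskip
\noindent\emph{Step 3: the entry $(0,0)$ depends on $\sigma_w$.} Fix all hidden variables other than $\sigma_w$, consistently with $\F_t$. We use
\[
\log Y=\int_0^\infty\big[(1+s)^{-1}I-(Y+sI)^{-1}\big]\,ds .
\]
By Step 1, $Z$ commutes with $M$ and $0$ is a singleton block of $M$. Also $Z_{00}=0$. So (\ref{eq:u}) gives
\[
\ell(m,u)_{00}=\int_0^\infty\big[(1+s)^{-1}-M_{00}\,(Q(s)^{-1})_{00}\big]\,ds,\qquad Q(s)=e^{\theta A}+s\,e^{\theta Z}M\succ0 .
\]
The off-diagonal entries of $Q(s)$ are supported on two matchings, the edges of $A$ and the exposed pairs. Write $w=w_1\cdots w_k$ and consider the path
\[
0,\ \ (\emptyset,J_\emptyset,0),\ \ (\emptyset,J_\emptyset,w_1),\ \ (w_1,J_{w_1},0),\ \ (w_1,J_{w_1},w_2),\ \ \dots,\ \ w .
\]
It alternates $k+1$ links with $k$ active exposed pairs, and its endpoints are in no exposed pair. It is therefore a whole connected component of the union of the two matchings. On this component $Q(s)$ is tridiagonal of size $2k+2$.

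Let $Q_\pm$ be this tridiagonal matrix when $\sigma_w=\pm1$, and let $\ell_\pm$ be the corresponding values of $\ell(m,u)_{00}$. The matrices $Q_+$ and $Q_-$ differ only at $(w,w)$, by $2sM_{ww}\sinh\theta$. Let $\pi(s)$ be the product of their $2k+1$ common superdiagonal entries. By Cramer's rule, $(Q_\pm^{-1})_{0w}=-\pi(s)/\det Q_\pm$. The identity $Q_-^{-1}-Q_+^{-1}=Q_-^{-1}(Q_+-Q_-)Q_+^{-1}$ now gives
\[
\ell_+-\ell_-=2M_{00}M_{ww}\sinh\theta\int_0^\infty\frac{s\,\pi(s)^2}{\det Q_+\det Q_-}\,ds .
\]
The integrand is nonnegative, so we may restrict to $1\le s\le2$. There the link entries have modulus $\sinh\theta$, and the other superdiagonal entries have modulus at least $\theta/4$ by Step 2. The diagonal entries are at most $4$, so Hadamard's inequality gives $\det Q_\pm\le4^{2k+2}$. Since $2M_{00}M_{ww}\ge1$,
\begin{equation}\label{eq:gap}
\ell_+-\ell_-\ \ge\ \theta\,\frac{(\theta/4)^{4k+2}}{4^{4k+4}}\ =\ 4\gamma .
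\end{equation}

\medskip
\noindent\emph{Step 4: averaging.} Given $\F_t$, the sign $\sigma_w$ is independent of the other hidden variables, and $\EE_t\ell(m,u)=0$. So (\ref{eq:gap}) gives
\begin{equation}\label{eq:cov}
\EE_t[\sigma_w\,\ell(m,u)_{00}]=\mathrm{Var}(\sigma_w\mid\F_t)\;\EE_t\Big[\frac{\ell_+-\ell_-}2\Big]\ \ge\ 2\gamma\,\mathrm{Var}(\sigma_w\mid\F_t).
\end{equation}
Fewer than $q$ signs $\xi_s$ have been drawn at $w$ so far. Let $P_\pm$ be their joint laws given $\sigma_w=\pm1$, and put $\bar P=(P_++P_-)/2$. By the Cauchy--Schwarz inequality,
\[
\EE\,\mathrm{Var}(\sigma_w\mid\F_t)=\sum\frac{P_+P_-}{\bar P}\ \ge\ \Big(\sum\sqrt{P_+P_-}\Big)^2\ \ge\ (1-\beta^2)^q\ \ge\ \frac12 .
\]
Hence $\Gamma(\theta)\ge\gamma$.

\medskip
\noindent\emph{Step 5: imaginary $z$.} The function $\Gamma$ is holomorphic on $|z|<2\theta$, continuous up to the boundary and bounded by $1$. Let $\mu\le1$ be its maximum modulus on the imaginary diameter. In the right half-disc, the harmonic measure of this diameter at the point $\theta$ is $1-\frac4\pi\arctan\frac12>\frac13$. Since $\log|\Gamma|$ is subharmonic, $\gamma\le\Gamma(\theta)\le\mu^{1/3}$. \qed

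\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\emph{The comparator.} For $\PD(n)$, take $u=u(\theta)$ and $m_t=m_t(\theta)$, with $E$ supported at $(0,0)$.

For the other two manifolds, take the imaginary $z$ of Lemma~\ref{lem:gain}. Then $u(z)$ and $m_t(z)$ are imaginary symmetric matrices. Consider the map
\[
\iota(X+\mathrm iY)=\begin{pmatrix}X&-Y\\Y&X\end{pmatrix},
\]
padded with zeros to size $n$. For $\mathrm{Gr}(r,n)$, we place its two groups of $\rho$ coordinates among the first $r$ and the last $n-r$ coordinates, respectively. This map is a homomorphism of real algebras and preserves the operator norm. So it commutes with $\ell$. It sends imaginary symmetric matrices into $\p$. Take $u=\iota(u(z))$ and $m_t=\iota(m_t(z))$. Order the coordinates so that $\ip E{\iota(\mathrm iY)}=\pm\sqrt2\,Y_{00}$.

In all three cases $u\in K$, and $m_t$ is its barycenter given $\F_t$. By Lemma~\ref{lem:gain}, after replacing $E$ by $-E$ if necessary,
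\begin{equation}\label{eq:total}
\sum_{t\le qL}\EE\big[\sigma_{w(t)}\ip E{\ell(m_t,u)}\big]\ \ge\ qL\,\gamma^3 .
\end{equation}

\medskip
\noindent\emph{The gradients.} In round $t\le qL$, answer the point $x_t$ with the value $0$ and the gradient
\[
G_t=-\xi_tE-\frac{V_t}{n\|V_t\|_F},\qquad V_t=\EE_t\,\ell(x_t,u).
\]
The second term is omitted if $V_t=0$. In the remaining rounds use the zero loss. Then (\ref{eq:sparse}) holds. By induction, $x_t$ is $\F_t$-measurable. Given $\F_t$ and the hidden variables, $\xi_t$ has mean $\beta\sigma_{w(t)}$. So by (\ref{eq:force}),
\begin{align}
-\EE\ip{G_t}{\ell(x_t,u)}&=\beta\,\EE\big[\sigma_{w(t)}\ip E{\ell(x_t,u)}\big]+\frac1n\,\EE\|V_t\|_F\notag\\
&\ge\beta\,\EE\big[\sigma_{w(t)}\ip E{\ell(m_t,u)}\big]+\Big(\frac1{2n}-2\beta\Big)\EE\|x_t-m_t\|_F .\label{eq:round}
\end{align}
Since $T\ge n^3$ and $L\le n/16$, we have $q\ge16n^2$ and $\beta\le1/(5n)$. The last term is therefore nonnegative. Also $qL\ge T/2$. By (\ref{eq:total}), the expected linearized regret against $u$ is at least
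\[
\beta qL\gamma^3\ \ge\ \tfrac12\gamma^3\sqrt{LT}.
\]

\medskip
\noindent\emph{The losses.} Fix an outcome on which the linearized regret is at least this large. For $t\le qL$, apply Lemma~\ref{lem:interp} to $(x_t,u,G_t)$ with a small $\epsilon$. On the resulting losses the algorithm makes the same observations, and so it plays the same points. Hence $R_T\ge\frac14\gamma^3\sqrt{LT}$. By (\ref{eq:param}),
\[
\log(1/\gamma)=O\Big(\frac{\log(1/D)\log\rho}{\log\log\rho}\Big),\qquad\log(\rho/L)=O\big(\sqrt{\log\rho}\big),
\]
which gives the stated bound. Finally, (\ref{eq:sparse}) and the triangle and Cauchy--Schwarz inequalities give $\Pe\le\sqrt{2T}+n\sqrt{T/n^2}\le3\sqrt T$. \qed

\begin{proof}[Proof of Remark 2]
Let $x_t$ be any point of $\PD(n)$. If $\|x_t\|\le1/50$, the estimate behind (\ref{eq:round}) is unchanged. Otherwise, nonpositive curvature gives
\[
\|V_t\|_F\ge d(x_t,m_t)\ge\|x_t-m_t\|_F\ge\|x_t\|-D .
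\]
On $\PD(n)$ we have $\|\ell(x,u)\|\le\|x\|+\|u\|$. So the $(0,0)$ entries of $\ell(x_t,u)$ and $\ell(m_t,u)$ differ by at most $\|x_t\|+3D\le5(\|x_t\|-D)$. Since $5\beta\le1/n$, the penalty again outweighs the deviation.

For the losses, let $c$ be a geodesic line through $x_t$ and $u$. Split $G_t=G_\parallel+G_\perp$ along and normal to $c$. As in \cite{cb23}, take
\[
f_t=\|G_\parallel\|_F\,d(\cdot,y)+\|G_\perp\|_F\,d(\cdot,c)-\text{const},
\]
where $y$ is far out on $c$ in the direction $-G_\parallel$ and the constant makes $f_t(x_t)=0$. This function is geodesically convex and $3$-Lipschitz. It has subgradient $G_t$ at $x_t$, and $f_t(u)=\ip{G_t}{\ell(x_t,u)}$.

For the ambient gradient, let $x_t\in K$ and replace $E$ in $G_t$ by $E_x=e^{-x/2}Ee^{-x/2}$ at $x=x_t$. Then $e^{x_t/2}G_te^{x_t/2}$ is within $2/n$ of $\pm E$. The map $x\mapsto\ip{E_x}{\ell(x,u)}$ is still $2$-Lipschitz on $K$. At $m_t$ it equals $\ell(m_t,u)_{00}/M_{00}$, where $M_{00}\le2$ is $\F_t$-measurable. By (\ref{eq:cov}), we lose at most a factor $2$.
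\end{proof}

\subsection{Proof of Theorem \ref{thm:criterion}}

From now on $\F_t$ is generated by $G_1,\dots,G_{t-1}$.

\medskip
\noindent\emph{Sufficiency.} Take finite nets $K'\subset K$ and $\G'\subset\G$. A strategy $x$ assigns a point $x(H)\in K$ to each sequence $H$ of fewer than $T$ elements of $\G'$. Viewing $K$ as a subset of $\p$, the strategies form a compact convex set. So do the probability distributions $\pi$ on $K'\times(\G')^T$. Put
\[
W(x;u,G)=-\sum_t\ip{G_t}{\ell(x(G_1,\dots,G_{t-1}),u)}-\Phi(G).
\]
Associate with $(x,\pi)$ all pairs $(x',\pi')$ such that
\begin{itemize}
\item $\pi'$ maximizes the expectation of $W(x;\cdot)$;
\item each $x'(H)$ minimizes $\sum_u\pi(u,H)\,d(\cdot,u)^2$ on $K$.
\end{itemize}
Here $\pi(u,H)$ is the probability that the comparator is $u$ and the gradients begin with $H$. By Lemma~\ref{lem:bary}, the second set of minimizers is the conditional barycenter if $H$ has positive probability. Otherwise it is all of $K$. So the correspondence has nonempty convex values, and its graph is closed by continuity.

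Kakutani's theorem gives a fixed point $(x,\pi)$. Under $\pi$, the strategy $x$ plays $m_t$ almost surely. By (\ref{eq:crit}),
\[
\max_{u,G}W(x;u,G)=\EE_\pi W(x;u,G)\le0 .
\]
The algorithm rounds each observed gradient to $\G'$ and follows $x$. By (\ref{eq:lin}) and uniform continuity, $R_T\le\Phi+\epsilon$ once the nets are fine enough.

\medskip
\noindent\emph{Necessity.} Fix the random variables, $\delta>0$ and an integer $N$. Take an algorithm with horizon $T+N$ and regret at most $\Phi+\delta$. We answer it in stages $t=1,\dots,T$, always reporting the value $0$. Suppose it plays $x$ in stage $t$.
\begin{itemize}
\item If $\|x-m_t\|_F\le\delta$, answer $G_t$ and go to the next stage.
\item Otherwise answer $-N^{-2/3}V/\|V\|_F$, where $V=\EE_t\ell(x,u)$. Call this a push.
\end{itemize}
After stage $T$, or after $N$ pushes, answer $0$. By Lemma~\ref{lem:interp}, on every outcome the linearized regret against $u$ is at most $\Phi+\delta$, where $\Phi$ is evaluated on our answers.

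Points played in stage $t$ are $\F_t$-measurable. By (\ref{eq:force}), each push contributes at least $\delta N^{-2/3}/2$ in conditional expectation. All pushes together change the second-moment matrix by at most $N^{-1/3}$ in trace norm. Hence $\Phi$ is bounded independently of $N$, and so is the contribution of the other rounds. It follows that $N$ pushes occur with probability $O(\delta^{-1}N^{-1/3})$.

Outside that event all stages are completed. The rounds other than pushes then contribute at least $-\sum_t\ip{G_t}{\ell(m_t,u)}-4\delta T$. Take expectations and drop the nonnegative expected contribution of the pushes. Letting $N\to\infty$ and then $\delta\to0$ gives (\ref{eq:crit}). \qed

\subsection{Proof of Theorem \ref{thm:upper}}

We verify (\ref{eq:crit}). We first recall a Fefferman-type inequality, as in \cite{px}, with its short proof.

\begin{Lem}\label{lem:feff}
Let $G_t$ and $d_t$ be $\F_{t+1}$-measurable matrices of the same shape. Suppose that $\EE_{t+1}\sum_{s\ge t}|d_s|^2\preceq b^2I$ for all $t$. Then
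\[
\Big|\EE\sum_t\ip{G_t}{d_t}\Big|\le\sqrt2\,b\ \EE\tr\Big(\sum_t|G_t|^2\Big)^{1/2}.
\]
\end{Lem}
\begin{proof}
Put $P_0=0$ and $P_t=(\epsilon I+\sum_{s\le t}|G_s|^2)^{1/2}$. This sequence increases in the semidefinite order. Concavity of $\tr\sqrt{\cdot}$ gives $\sum_t\tr(P_t^{-1}|G_t|^2)\le2\tr P_T$. Summation by parts gives
\[
\EE\sum_t\tr(P_t|d_t|^2)=\EE\sum_t\tr\Big((P_t-P_{t-1})\,\EE_{t+1}\sum_{s\ge t}|d_s|^2\Big)\le b^2\,\EE\tr P_T .
\]
Apply the Cauchy--Schwarz inequality and let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of part (a)]
Put $\phi_t=\frac12\EE_td(\cdot,u)^2$ and $d_t=\EE_{t+1}\ell(m_t,u)$. The gradient of $\phi_{t+1}$ is $-d_t$ at $m_t$ and $0$ at $m_{t+1}$. By (G1) and (G2),
\[
\phi_{t+1}(m_t)-\phi_{t+1}(m_{t+1})\ \ge\ \tfrac14d(m_t,m_{t+1})^2\ \ge\ \tfrac1{16}\|d_t\|_F^2 .
\]
Since $\EE_s\phi_{s+1}(m_s)=\phi_s(m_s)$, these inequalities telescope. The diameter of $K$ is at most $3D\sqrt{2\rho}$, so
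\[
\EE_{t+1}\sum_{s\ge t}\|d_s\|_F^2\le16\,\phi_{t+1}(m_t)\le144\rho D^2 .
\]
Apply Lemma~\ref{lem:feff} to the columns $\mathrm{vec}(G_t)$ and $\mathrm{vec}(d_t)$, and note that $12\sqrt2<17$.
\end{proof}

For part (b), let $h=\lceil\log_2T\rceil+1$. For $0\le j<h$, divide $\{1,\dots,T\}$ into consecutive blocks of length $2^j$, the last possibly shorter. A path $y=(y_1,\dots,y_T)$ of $n\times n$ matrices has \emph{level $j$} if it takes a constant value $c_\tau$ on each such block $\tau$. For such a path put $\|y\|_j=\|\sum_\tau|c_\tau|^2\|^{1/2}$. For a general path put
\[
\pn y=\min\Big\{\sum_j\|y^{(j)}\|_j\ :\ y=\sum_jy^{(j)},\ y^{(j)}\text{ of level }j\Big\}.
\]
This norm dominates $\max_t\|y_t\|$, with equality for constant paths. It is submultiplicative under pointwise products. Indeed, the product of paths of levels $j$ and $j'$ has level $\min(j,j')$. Its values are $c_\tau c'_{\tau'}$ for distinct pairs $(\tau,\tau')$, and
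\[
\sum_{\tau,\tau'}|c_\tau c'_{\tau'}|^2\preceq\Big\|\sum_\tau|c_\tau|^2\Big\|\ \sum_{\tau'}|c'_{\tau'}|^2 .
\]
So Lemma~\ref{lem:series} applies to $\pn\cdot$.

We use two results of Pisier and Xu \cite{px}, with the constants of Randrianantoanina \cite{rand}; see \cite[Theorems 1, 3 and 6]{jx}. Let $\nu\ge2$ and $\|X\|_{L_\nu}=(\EE\tr|X|^\nu)^{1/\nu}$. There is an absolute constant $C_1$ such that, for any filtration and any random matrices,
\begin{align}
\Big\|\Big(\sum_t|\EE_tX_t|^2\Big)^{1/2}\Big\|_{L_\nu}&\le C_1\nu\,\Big\|\Big(\sum_t|X_t|^2\Big)^{1/2}\Big\|_{L_\nu},\label{eq:stein}\\
\Big\|\Big(\sum_t|(\EE_{t+1}-\EE_t)X|^2\Big)^{1/2}\Big\|_{L_\nu}&\le C_1\nu\,\|X\|_{L_\nu}.\label{eq:bg}
\end{align}
Rectangular matrices are covered by padding with zeros.

\begin{Lem}\label{lem:path}
Let $y$ be a random path, not necessarily adapted, with $\pn y\le a$ on every outcome.
\begin{itemize}
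\item[(i)] $|\EE\sum_t\ip{G_t}{(\EE_{t+1}-\EE_t)y_t}|\le\sqrt{10}\,ha\,\EE\Pm$. If $y_t$ does not depend on $t$, the factor $h$ can be omitted.
\item[(ii)] $\pn{(\EE_ty_t)_t}\le\Lambda a$ with probability at least $1-(nT)^{-4}$. Here $\Lambda=C_2\log^3(nT)\ge1$ and $C_2$ is absolute.
\end{itemize}
\end{Lem}
\begin{proof}
Decompose $y$ into $h$ paths, one of each level $j$, with $\|y^{(j)}\|_j\le a$. Fix one of them, with values $c_\tau$.

(i) Put $d_s=(\EE_{s+1}-\EE_s)y_s^{(j)}$. On the block $\tau$ these are martingale differences of $c_\tau$. By orthogonality,
\[
\EE_{t+1}\sum_{s\ge t}|d_s|^2\ \preceq\ |d_t|^2+\EE_{t+1}\sum_\tau|c_\tau|^2\ \preceq\ 5a^2I .
\]
Apply Lemma~\ref{lem:feff} and sum over the levels. A constant path needs only one level.

(ii) Stack the $c_\tau$ into a block column $X$. It has $n$ columns and $\|X\|\le a$, so $\|X\|_{L_\nu}\le n^{1/\nu}a$. Let $t_i$ be the first time in the block of level $i$ that contains $t$. Then
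\[
\EE_ty^{(j)}_t=\EE_{t_j}y^{(j)}_t+\sum_{i<j}(\EE_{t_i}-\EE_{t_{i+1}})y^{(j)}_t .
\]
The first term has level $j$. By (\ref{eq:stein}), its norm $\|\cdot\|_j$ is at most $C_1\nu n^{1/\nu}a$ in $L_\nu$.

The $i$th summand has level $i$. On the block starting at time $s$, its value is either $0$ or one block of the column $(\EE_s-\EE_{s-2^i})X$. Apply (\ref{eq:bg}) to the filtration sampled every $2^i$ steps. This gives the same bound for the norm $\|\cdot\|_i$ of this summand.

Summing over $i$ and $j$, the $L_\nu$ norm of $\pn{(\EE_ty_t)_t}$ is at most $C_1h^2\nu n^{1/\nu}a$. Take $\nu=4\log(nT)$ and apply Markov's inequality at $e$ times this bound.
\end{proof}

\begin{proof}[Proof of part (b)]
Choose $c$ so small that $3\Lambda D\le1/10$ and $54\Lambda^3hD^2\le1$. Put $\delta=(nT)^{-4}$. The barycenters solve $m_t=\EE_t[u+\Theta(m_t,u)]$. We approximate them by a truncated iteration on paths. Set $y^0=0$ and
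\[
x^i_t=\EE_t[u+y^i_t],\qquad
y^{i+1}=\begin{cases}\Theta(x^i,u)&\text{if }\pn{x^i}\le2\Lambda D,\\0&\text{otherwise.}\end{cases}
\]
By Lemma~\ref{lem:series}, on every outcome,
\begin{equation}\label{eq:small}
\pn{y^i}\le2(3\Lambda D)^3\le D/h .
\end{equation}
Thus $\pn{u+y^i}\le2D$ and $\|x^i_t\|\le2D$. By Lemma~\ref{lem:path}(ii), the truncation at any one step has probability at most $\delta$.

Put $e_i=\max_t\EE\|y^i_t-\Theta(m_t,u)\|$. Then $\EE\|x^i_t-m_t\|\le e_i$. By Lemma~\ref{lem:series} and $\|\Theta(m_t,u)\|\le D$, we get $e_{i+1}\le e_i/2+\delta D$. So we may fix $i$ with $e_i\le3\delta D$.

Since $\EE_t\ell(m_t,u)=0$ and $m_t$ is $\F_t$-measurable,
\[
\EE\sum_t\ip{G_t}{\ell(m_t,u)}=\EE\sum_t\big\langle G_t,(\EE_{t+1}-\EE_t)\big(u+\Theta(m_t,u)\big)\big\rangle .
\]
Each $G_t$ has nuclear norm at most $2\sqrt n$. So replacing $\Theta(m_t,u)$ by $y^i_t$ changes the right side by at most $12\sqrt n\,T\delta D\le D/4$. Now apply Lemma~\ref{lem:path}(i) to the constant path $u$, and to $y^i$ using (\ref{eq:small}). This gives
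\[
-\EE\sum_t\ip{G_t}{\ell(m_t,u)}\le2\sqrt{10}\,D\,\EE\Pm+D/4 .
\]
Since $2\sqrt{10}<7$, Theorem~\ref{thm:criterion} with $\epsilon=D/2$ gives the claim.

On $\mathrm{Gr}(r,n)$, let $\Pi$ be the projection onto the first $r$ coordinates or onto the last $n-r$. For $G,V\in\p$ we have $\ip GV=2\ip{G\Pi}V$. Repeating the last paragraph with $2G_t\Pi$ in place of $G_t$ gives the two one-sided bounds.
\end{proof}

\end{document}
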